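\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{open-problem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sbest}{\mathrm{SB}}
\newcommand{\fcs}{\mathrm{FCS}}
\newcommand{\YS}{Y^{\mathrm{S}}}
\newcommand{\YL}{Y^{\mathrm{L}}}

\title{Bulow-Klemperer-Style Results for Multi-Party Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deal needs the consent of many privately informed parties, holdout can destroy almost all of the gains from trade. We determine how much competition restores them. Each role in the market is contested by $k$ candidates drawn from that role's distribution. Only one candidate per role is selected, and the set of feasible deals does not change.

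We consider markets with independent, possibly multi-dimensional private values of finite mean, finitely many deals of at most $d$ parties each, and any downward-closed feasibility constraint. With $k\ge\ln d+5$ candidates per role, some prior-dependent mechanism that is Bayesian incentive compatible, interim individually rational and exactly budget balanced attains the full first-best gains from trade of the original market. This holds for any market size, with no regularity or stochastic dominance assumption. The leading constant is optimal: with $k\le\ln d-3\ln\ln d-2$, even half of the first best may be unattainable. In a market with $n+1$ roles, $\ln n+5$ candidates suffice even if one role, such as that of a monopolist seller, is left uncontested.

We then consider a single $d$-party deal that is efficient with probability at least $1/2$. Here a simple deterministic mechanism that is prior-independent, dominant-strategy truthful, ex-post individually rational and never in deficit attains the original first best with $O(\log d)$ candidates per role. This is optimal up to a constant factor.
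\end{abstract}

\section{Introduction}

Private information makes voluntary trade inefficient: by the theorem of \citet{MS}, a buyer and a seller in general cannot realize all of their gains from trade without a subsidy. One way to measure such a loss, introduced for auction revenue by \citet{BK}, is to ask how many more participants would make up for it. \citet{BGG} (henceforth BGG) brought this question to gains from trade in double auctions. They showed that one extra buyer suffices when all values are identically distributed, and that finitely many suffice when buyers stochastically dominate sellers. They also asked for results beyond double auctions. We answer the question for markets whose deals have any number of parties.

\paragraph{Multi-party deals:} A product needs a supplier for each component, a railway needs a plot for each segment, and a shared facility needs enough tenants to cover its cost. In such settings the loss from private information is of a different order. In two-sided markets, half of the first-best gains from trade can always be attained \citep{LQRW,BCWWX}. With many parties, each one can demand a little more at little risk to the deal, and the probability of agreement may tend to zero even when the deal is almost surely worthwhile \citep{Rob,MP}. This is the \emph{holdout} problem.

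\paragraph{Recruiting competitors:} The natural market remedy is to find several possible suppliers for each component. We call each position in the market a \emph{role}, and let $k$ candidates from the same population compete for it. The mechanism selects one candidate per role. The feasible deals stay the same, so recruiting cannot help merely by enlarging the volume of trade. How large must $k$ be for a voluntary, self-financing mechanism to do as well as a fully informed planner who faces only the original parties? It is not evident that any $k$ works for all distributions. We ask for no loss at all, even when extra candidates improve the planner's own outcome by very little.

\paragraph{A simple, robust mechanism:} For a single deal with $d$ parties, the direct analogue of BGG's mechanism runs a second-price auction in each role, and makes the deal if the resulting prices cause no deficit. This rule can need $\Omega(d^{1/3})$ candidates per role, even for a deal that is efficient with probability above $1/2$.\footnote{Let $d\ge2$, and let each value be $1-1/d$ with probability $1/d$, and $-1/d$ otherwise. The first best is $(1-1/d)^d\ge1/4$. The second-price rule makes the deal only if some role has two high candidates, so its expected gains are at most $d\cdot\frac{k^2}{2d^2}\cdot k$.} It fails because a winner with no close rival contributes nothing extra toward the deal.

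Our mechanism, \emph{Finalist Cost Sharing} (FCS), keeps three finalists in each role and takes the fourth bid as a base price. If the base prices leave a shortfall, it splits the shortfall equally among the roles that are willing to pay a share. A role that declines is filled at its base price by a predetermined finalist. Thus a candidate who holds out risks being replaced, and her refusal need not stop the deal.

\subsection{Our Results}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting}&\textbf{Mechanisms}&\textbf{Sufficient $k$}&\textbf{Insufficient $k$}\\\hline
Deals of at most $d$ parties&Bayesian&$\ln d+5$&$\ln d-3\ln\ln d-2$\\\hline
$n+1$ roles, one uncontested&Bayesian&$\ln n+5$&$\ln n-3\ln\ln n-2$\\\hline
One deal, efficient w.p.\ $\ge1/2$&robust&$300H_d$&$\ln d-3\ln\ln d-2$\\\hline
One deal, no condition&robust&none&any finite number\\\hline
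\end{tabular}
\caption{The number $k$ of candidates per role needed, in the worst case, to reach the first best of the original market. Here $H_d=\sum_{j\le d}1/j$.}\label{table}
\end{table}

Throughout, utilities are quasi-linear, valuations are private and independent across agents and have finite means, and there are finitely many deals, subject to a downward-closed constraint. We write $\opt$ for the expected first-best gains from trade (GFT) of the original market. A mechanism is \emph{Bayesian-feasible} if it is Bayesian incentive compatible, interim individually rational and exactly budget balanced. It is \emph{robust} if it is prior-independent, dominant-strategy truthful, ex-post individually rational and never runs a deficit. Table~\ref{table} summarizes the results.

\paragraph{Arbitrary distributions and arbitrary deals:} Our main result is that the competition needed depends only on the number of parties to a deal, and only logarithmically.

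\begin{theorem}[See Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{intro-main}
If every deal has at most $d$ parties and every role has $k\ge\ln d+5$ candidates, then some Bayesian-feasible mechanism has expected GFT at least $\opt$. If $1\le k\le\ln d-3\ln\ln d-2$, then in some such market every Bayesian-feasible mechanism has expected GFT less than $\opt/2$.
\end{theorem}

So the worst-case number of candidates needed is $(1+o(1))\ln d$. The upper bound does not depend on the number of roles, the number of deals or the dimension of the types. It is an existence result: the mechanism depends on the prior, and we make no claim about its computational complexity.

\paragraph{One party without competitors:} BGG recruit only buyers. We can similarly leave one role uncontested. By the Myerson--Satterthwaite theorem, we cannot leave two.

\begin{theorem}[See Theorem~\ref{thm:monopoly}]
In any market with $n+1$ roles, if one role has a single candidate and each other role has $k\ge\ln n+5$, then some Bayesian-feasible mechanism has expected GFT at least $\opt$.
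\end{theorem}

For example, let one seller of many items face $n$ i.i.d.\ buyers, where all agents have arbitrary valuations for bundles, complements included. Then $(1+o(1))\,n\ln n$ buyers suffice for a Bayesian-feasible mechanism to reach the first best with $n$ buyers, and in the worst case this many are needed.

\paragraph{One deal and no prior:} As in double auctions, robust mechanisms need some assumption on the distributions (Proposition~\ref{prop:thin}). We assume only that the deal is not too rarely efficient. In bilateral trade, BGG's stochastic dominance assumption implies our condition with $\rho=1/2$.

\begin{theorem}[See Theorem~\ref{thm:fcs}]
Consider a single deal with $d$ parties whose total value is nonnegative with probability at least $\rho\in(0,1/2]$. With $k\ge150H_d/\rho$ candidates per role, the deterministic robust mechanism FCS has expected GFT at least $\opt$.
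\end{theorem}

The market in the negative part of Theorem~\ref{intro-main} is a single deal that satisfies this condition with $\rho=1/2$. For such deals, therefore, giving up the prior and insisting on dominant strategies costs only a constant factor in the number of candidates. We have not optimized this constant.

\begin{open-problem}
Under what condition on the distributions do $O(\log d)$ candidates per role suffice for a robust mechanism when there are many deals and types are multi-dimensional?
\end{open-problem}

\subsection{Additional Related Work}

\paragraph{Bulow-Klemperer-style results:} \citet{CLMZ} showed that under stochastic dominance, a constant number of recruits on both sides of a double auction suffices. For double auctions under that assumption, their bound is stronger than ours. \citet{EFFTW} study the analogous question for revenue with multi-dimensional bidders. We know of no earlier bound on the competition needed to match the first best with multi-party deals and arbitrary distributions.

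\paragraph{Second best versus first best:} \citet{DMSW} gave the first constant approximation to the first-best GFT in bilateral trade. The tight ratio of $1/2$ is due to \citet{LQRW}, and was extended to matching markets by \citet{BLWZ} and to multi-dimensional two-sided markets by \citet{BCWWX}.

The last paper is technically the closest to ours, and our model is the $d$-party version of theirs. Working in the duality framework of \citet{CDW} and \citet{BCWZ}, they represent true values as expected virtual values along a Markov chain stopped by an exponential clock. They then pair a long clock on one side with a short clock on the other, and discard the trades on which a coupling with the prior fails. We use all three ideas, and Lemma~\ref{lem:dual} is theirs up to the change of model. What we add is that competitors absorb short clocks with no loss at all, and that the realized candidates can decide which party receives the long clock.

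\paragraph{Holdout and multi-sided markets:} \citet{KW} ask when competition can substitute for coercion in the assembly of complements. The trade reduction mechanism of \citet{McAfee} has been extended to supply chains and multi-sided markets \citep{BN,BW,GS}. Those guarantees require many similar deals, and give nothing for a single one.

\paragraph{Cost sharing:} The sharing step of FCS is the Shapley mechanism of \citet{MoSh}, and the harmonic bound on its loss is standard \citep{RS}. Our negative result adapts the equal-revenue public-good instance that \citet{DMRS} and \citet{FLSS} use to bound the approximation of social cost.

\section{Preliminaries}

\subsection{Model}

\paragraph{Setting:} A market has a finite set of \emph{roles} and a finite set $E$ of \emph{deals}. Each deal $e$ has a set $R(e)$ of roles, its \emph{parties}. A nonempty downward-closed family $\mathcal F\subseteq2^E$ lists the sets of deals that can be executed together. A \emph{valuation} (or \emph{type}) for role $i$ is a vector $v\in\R^E$ with $v(e)=0$ whenever $i\notin R(e)$. Negative entries are costs. We write $v(X)=\sum_{e\in X}v(e)$. Role $i$ has a distribution $F_i$ over valuations, with finite mean and arbitrary correlation among coordinates. For independent $v_i\sim F_i$,
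\[\opt=\E\Big[\max_{X\in\mathcal F}\sum_iv_i(X)\Big].\]
The model includes every private-value problem in which $d$ agents choose between a status quo and finitely many alternatives, with arbitrary valuations. Each alternative is a deal, and $\mathcal F$ allows at most one deal.

\paragraph{The augmented market:} Each role $i$ has a number of \emph{candidates}, whose valuations are drawn from $F_i$, all independently. An \emph{outcome} is a set $X\in\mathcal F$ together with one selected candidate per role. A selected candidate with valuation $v$ obtains $v(X)$, and all other candidates obtain $0$. The GFT of the outcome is the sum of these values. A candidate's utility is her value minus her payment, which may be negative.

\paragraph{Mechanisms:} A mechanism maps reports to a possibly random outcome and to payments. In a Bayesian mechanism, a candidate for role $i$ reports from a type space of $F_i$-probability one. Suppose that candidate $a$ reports $v$ and the others are truthful. We denote by $x_a(v)\in[0,1]^E$ the vector of probabilities that $a$ is selected and each deal is executed, and by $q_a(v)$ her expected payment. The mechanism is \emph{Bayesian incentive compatible} (BIC) and \emph{interim individually rational} (IR) if
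\begin{equation}\label{eq:bic}
v\cdot x_a(v)-q_a(v)\ \ge\ \max\{0,\ v\cdot x_a(v')-q_a(v')\}\qquad\text{for all }a,v,v'.
\end{equation}
It is \emph{Bayesian-feasible} if, in addition, the payments sum to zero at every profile. A mechanism is \emph{robust} if it does not depend on the $F_i$, truthful reporting is a dominant strategy and yields nonnegative utility at every profile, and the payments always have a nonnegative sum. We write $y_+=\max\{y,0\}$.

\subsection{The Finalist Cost Sharing Mechanism}\label{sec:fcs}

Suppose that there is a single deal with $d$ parties, so a valuation is one real number. The $k\ge4$ candidates of each role are indexed $1,\dots,k$, and ties are broken in favor of the larger index. FCS proceeds as follows.

\begin{enumerate}
\item In role $i$, the three highest bidders are the \emph{finalists}, and the fourth-highest bid is the \emph{base price} $p_i$. The finalist with the largest index is the \emph{stand-in}. Let $w_i$ be the higher bid of the other two finalists, and let $z_i=w_i-p_i\ge0$.
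\item Let $D=(-\sum_ip_i)_+$ be the \emph{shortfall}. The \emph{surcharge} is the least $\sigma\ge0$ such that
\[\sigma\cdot|\{i:z_i\ge\sigma\}|\ge D.\]
If there is no such $\sigma$, there is no deal and nobody is selected.
\item Otherwise the deal is made. Role $i$ is filled by its highest bidder if $z_i\ge\sigma$, and by its stand-in if $z_i<\sigma$.
\item Each selected candidate pays her critical value, the infimum of the bids with which she would be selected. All others pay nothing.
\end{enumerate}
We write $\fcs(k)$ for the expected GFT of this mechanism.

\section{Arbitrary Distributions and Arbitrary Deals}\label{sec:general}

\subsection{A General Positive Result}

\begin{theorem}\label{thm:main}
Consider any market in which every deal has at most $d$ parties. If every role has $k\ge\ln d+5$ candidates, then some Bayesian-feasible mechanism has expected GFT at least $\opt$.
\end{theorem}

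We outline the proof here and give it in full in Appendix~\ref{app:general}. It suffices to treat distributions with finite supports $T_i$ and mass functions $f_i$, and to balance the budget only in expectation. Let $\sbest$ be the maximum expected GFT in the augmented market subject to \eqref{eq:bic} and $\sum_a\E[q_a]\ge0$. This is a finite linear program, and its dual has the following form.

\begin{lemma}[After \citealp{BCWWX}]\label{lem:dual}
For any numbers of candidates there is a number $\Lambda\ge1$ and, for each role $i$, a map $\psi_i$ from $T_i$ to valuations for role $i$ and a continuous-time Markov chain $Y_i(\cdot)$ on $T_i$, with the following properties.
\begin{enumerate}
\item[(a)] $\sbest$ is $\Lambda$ times the expected maximum GFT of the augmented market when each candidate's type $t$ is replaced by the virtual valuation $\psi_i(t)$ of her role.
\item[(b)] If $\theta\sim\mathrm{Exp}(1)$ is independent of the chain, then $\E[\psi_i(Y_i(\theta))\mid Y_i(0)=t]=t$.
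\item[(c)] If $Y_i(0)\sim f_i$, then for each fixed $\theta\ge0$ the law of $Y_i(\theta)$ is pointwise at most $e^{(1-1/\Lambda)\theta}f_i$.
\end{enumerate}
\end{lemma}

Start the chains at a profile of the original market. By (b), candidates with types $Y_i(\theta)$ would reproduce the gains of each first-best deal as expected virtual gains. By (a), it is enough to find such candidates for each deal with probability $1/\Lambda$. The difficulty is that (c) provides \emph{one} such candidate only with probability $1/\Lambda$, and $\Lambda$ can be arbitrarily large. Treating the $d$ parties separately gives $\Lambda^{-d}$.

We therefore split each clock $\theta$ at $\ln(2d)$, and call it \emph{short} below this point and \emph{long} above it. A type reached with a short clock can be found among about $\ln d$ candidates \emph{with certainty}:

\begin{lemma}\label{lem:cover}
Let $d\ge1$ and $m\ge\ln d+3$ be integers, and let $U$ be uniform on $[\frac1{2d},1]$. Let $f$ and $\mu$ be distributions on a finite set with $\mu(A)\le\E[\min\{1,f(A)/U\}]$ for every subset $A$. Then $Y\sim\mu$ can be coupled with $m$ independent draws from $f$ so that $Y$ always equals one of them.
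\end{lemma}

A clock is long with probability $\frac1{2d}$, so we can arrange that at most one party to a deal has a long clock. A given candidate supplies a long type only with probability $\frac1{2d\Lambda}$. However, we do not fix in advance which party is long. With two further candidates in each role, some party supplies a long type with probability of order $1/\Lambda$, which is what (a) requires.

\subsection{One Party Without Competitors}

\begin{theorem}\label{thm:monopoly}
Consider any market with roles $0,1,\dots,n$, where $n\ge1$. If role $0$ has one candidate and every other role has $k\ge\ln n+5$ candidates, then some Bayesian-feasible mechanism has expected GFT at least $\opt$.
\end{theorem}

Here role $0$ alone uses up the whole factor $\Lambda$, so the other roles must be handled at no further cost. This is possible because most of that factor comes from the long clocks of role $0$. Its short clocks need only an event of probability $O(1/\Lambda)$, and we place this event where another role supplies a long type.

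To apply the theorem to one seller and $kn$ i.i.d.\ buyers, divide the buyers into $n$ groups of $k$, and let each allocation of the seller's items to the groups be a deal.

\subsection{A Matching Negative Result}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $1\le k\le\ln d-3\ln\ln d-2$. There is a market with a single deal of $d$ parties, whose total value is nonnegative with probability at least $1/2$, in which every BIC and interim IR mechanism with no expected deficit and $k$ candidates per role has expected GFT less than $\opt/2$.

The same bound holds in a market with one seller of $d$ items and originally $d$ i.i.d.\ unit-demand buyers, even if the mechanism may sell to any of $kd$ such buyers.
\end{theorem}

In this market a party's expected benefit is about $\ln d$, and its share of the cost is one unit less. Yet no mechanism can collect more than one unit from a candidate in expectation. Each role therefore needs about $\ln d$ candidates to pay for its share.

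\section{One Deal and No Prior}\label{sec:robust}

We now consider a single deal with $d$ parties. Let $S=\sum_iv_i$ be its total value in the original market, so that $\opt=\E[S_+]$. The proofs for this section are in Appendix~\ref{app:robust}.

\subsection{A Negative Result for Unrestricted Distributions}

BGG (Proposition 3.4) show that without assumptions on the distributions, no number of recruits suffices for an anonymous deterministic robust mechanism. Since FCS is not anonymous, we record that distributions like theirs defeat every robust mechanism. In particular, Theorem~\ref{thm:main} cannot hold for robust mechanisms.

\begin{proposition}\label{prop:thin}
Let $d=2$. For every $k$, every $\varepsilon>0$ and every robust mechanism, possibly randomized, there are distributions for which its expected GFT is less than $\varepsilon\cdot\opt$.
\end{proposition}

\subsection{A Positive Result}

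The deals in Proposition~\ref{prop:thin} are very rarely efficient. Once this is excluded, logarithmic competition suffices.

\begin{theorem}\label{thm:fcs}
FCS is robust. If $\Pr[S\ge0]\ge\rho$ for some $\rho\in(0,1/2]$, and $k\ge150H_d/\rho$, then
\[\fcs(k)\ge\opt.\]
\end{theorem}

The proof starts from a guarantee that holds at every profile.

\begin{lemma}\label{lem:shapley}
Let $T$ be the sum over the roles of the highest value in each role. If $\sum_iz_i\ge H_dD$, then FCS makes the deal, and its GFT is at least $T-H_dD$.
\end{lemma}

We compare FCS with the original market by symmetry, as BGG do in the i.i.d.\ case. The candidates of index $1$ form a copy of the original market. Each of them is a finalist with probability $3/k$, and is never the stand-in. So their total value exceeds $\sum_ip_i$ by at most a sparse random sub-sum of the $z_i$. If the whole sum is too small for FCS to cover the shortfall, then this copy is very likely to have no gains from trade either. The same is true of the independent copy formed by the candidates of index $2$. Hence FCS fails with probability at most about the \emph{square} of the probability that the original deal is inefficient. We apply this argument at every level of gains up to a quantile of $S$, and handle the levels above it with a correlation inequality.

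\section{Concluding Remarks}

For deals of $d$ parties, the worst-case cost of private information and voluntary participation is $(1+o(1))\ln d$ candidates per role. For a single deal that is efficient with constant probability, a simple robust mechanism achieves the same order. Besides the open problem in the introduction, we leave two questions. The first is the correct dependence on $\rho$ in Theorem~\ref{thm:fcs}. The second is whether Theorems~\ref{thm:main} and~\ref{thm:monopoly} have a common generalization, in which $O(\log d)$ candidates suffice when many roles are uncontested but no deal contains two of them.

\appendix

\section{Missing Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{Two Reductions}

We first show that for Theorems~\ref{thm:main} and~\ref{thm:monopoly} it suffices to prove $\sbest\ge\opt$ for finitely supported distributions.

\paragraph{Exact budget balance:} This step is standard \citep{AGV}. Suppose that \eqref{eq:bic} holds and $\sum_a\E[q_a]\ge0$. Order the $N\ge2$ candidates cyclically, and charge candidate $a$
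\[q_a(v_a)-q_{a+1}(v_{a+1})+\E[q_{a+1}]-\frac1N\sum_b\E[q_b].\]
These payments sum to zero. Each interim payment decreases by a nonnegative constant, so \eqref{eq:bic} still holds.

\paragraph{Finite supports:} For each role, take finer and finer finite partitions that generate the Borel sets. Let $v^r$ be the conditional expectation of $v$ given the $r$th partition. Then $v^r\to v$ in $L^1$, so the first best of the rounded market converges to $\opt$.

Take an optimal solution of the linear program for each rounded market, and view it as a function of the unrounded types. There are finitely many outcomes, so along a subsequence the allocation rules converge weak-$*$ in $L^\infty$ to an allocation rule. The interim rules $x_a^r$ converge in the same sense to its interim rules $x_a$. The expected GFT $\sum_a\E[v_a^r\cdot x_a^r(v_a)]$ converges to $\sum_a\E[v_a\cdot x_a(v_a)]$, which is therefore at least $\opt$.

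For $w\in\R^E$, let $u_a^r(w)=\max_v\,(w\cdot x_a^r(v)-q_a^r(v))_+$, which is a maximum of finitely many functions. It is $1$-Lipschitz in $\ell_1$, and at a rounded type it equals the truthful utility. By the budget constraint, $\sum_a\E[u_a^r(v_a^r)]$ is at most the expected GFT, so the numbers $u_a^r(0)$ are bounded. Along a further subsequence, $u_a^r$ converges pointwise to a Lipschitz function $u_a\ge0$, and $u_a^r(v^r)\to u_a(v)$ in $L^1$. For each $w$,
\[u_a^r(w)\ge u_a^r(v^r)+(w-v^r)\cdot x_a^r(v).\]
Integrating over an arbitrary event and passing to the limit gives $u_a(w)\ge u_a(v)+(w-v)\cdot x_a(v)$ for almost every $v$. Taking rational $w$ and using continuity, this holds for all $w$ simultaneously on a set of types $v$ of probability one. On this set, the payments $q_a(v)=v\cdot x_a(v)-u_a(v)$ satisfy \eqref{eq:bic}. Finally, $\sum_a\E[q_a]=\lim_r\sum_a\E[q_a^r]\ge0$.

\subsection{Proof of Lemma~\ref{lem:dual}}

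The argument is that of \citet[Theorem 5.3 and Lemmas 5.4 and 5.5]{BCWWX}. We include it because our outcomes differ from theirs.

\begin{proof}
The linear program is feasible and bounded. Attach a multiplier $\lambda\ge0$ to the budget constraint. For each candidate, attach $\gamma(t,t')\ge0$ to the constraint that type $t$ does not gain by reporting $t'\ne t$, and $\gamma(t,\bot)\ge0$ to the IR constraint of $t$. By strong duality, there are multipliers for which $\sbest$ is the maximum of the Lagrangian over all allocation rules and payments. The dual objective is convex and is invariant under permuting the candidates of a role. So we may assume that the candidates of a role have the same multipliers. Fix a role and omit its index.

The maximum is finite, so the coefficient of each free variable $q_a(t)$ vanishes:
\begin{equation}\label{eq:flow}
\gamma(t,\bot)+\sum_{t'\ne t}\gamma(t,t')=\lambda f(t)+\sum_{t'\ne t}\gamma(t',t).
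\end{equation}
Let $\Lambda=1+\lambda$. Let $Q$ be the Markov generator with off-diagonal entries $Q(t,t')=\gamma(t',t)/(\Lambda f(t))$, and let $Y$ be its chain. Define
\[\psi(t)=t-\sum_{t'\ne t}Q(t,t')(t'-t).\]
By \eqref{eq:flow}, the coefficient of $x_a(t)$ in the Lagrangian is $\Lambda f(t)\psi(t)$. Maximizing over the outcome separately at each profile gives (a).

The map $\psi$ is obtained by applying $I-Q$ to the identity map, and $(I-Q)^{-1}=\int_0^\infty e^{-\theta}e^{\theta Q}\,d\theta$. This gives (b).

Viewing $f$ as a row vector, \eqref{eq:flow} gives $(fQ)(t)=(\lambda f(t)-\gamma(t,\bot))/\Lambda\le(1-1/\Lambda)f(t)$. The matrix $e^{\theta Q}$ is nonnegative, so $\frac{d}{d\theta}fe^{\theta Q}=fQe^{\theta Q}\le(1-1/\Lambda)fe^{\theta Q}$. Integrating gives (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Join each point $y$ to the $m$-tuples that contain it. The tuples adjacent to a set $A$ have probability $1-(1-f(A))^m$. By the weighted form of Hall's theorem, the coupling exists if
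\begin{equation}\label{eq:hall}
\mu(A)\le1-(1-f(A))^m\qquad\text{for every }A.
\end{equation}
(This is the condition of \citet{Border}.) So it suffices to show that $g(x):=\E[(1-x/U)_+]\ge(1-x)^m$ on $[0,1]$. Let $\delta=\frac1{2d}$ and
\[h(x)=\int_0^1(1-x/u)_+\,du=1-x+x\ln x=\sum_{j\ge2}\frac{(1-x)^j}{j(j-1)}.\]
For $x\ge\delta$ we have $g(x)=h(x)/(1-\delta)\ge h(x)$.

We first check that $h(\delta)\ge(1-\delta)^m$. For $d=1$ we have $m\ge3$ and $h(1/2)>0.15>2^{-3}$. For $d=2$ we have $m\ge4$ and $h(1/4)>0.4>(3/4)^4$. For $d\ge3$, let $\ell=\ln(1/\delta)\ge\ln6$ and $a=2+\ell\le m$. The quantity $a(a-1)\delta=(2+\ell)(1+\ell)e^{-\ell}$ is decreasing for $\ell\ge1$, and is less than $2$ at $\ell=\ln6$. By Taylor's theorem,
\[(1-\delta)^m\le(1-\delta)^a\le1-a\delta+\tfrac12a(a-1)\delta^2\le1-a\delta+\delta=h(\delta).\]

On $[0,\delta]$ the function $g$ is affine, $(1-x)^m$ is convex, and the desired inequality holds at both endpoints. It therefore holds throughout this interval.

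For $x\in[\delta,1)$, substitute $1-x=e^{-s}$. The ratio $h(x)/(1-x)^m=\sum_{j\ge2}e^{(m-j)s}/(j(j-1))$ is convex in $s$. It equals $1$ at $x=0$ and is at least $1$ at $x=\delta$, so it is at least $1$ for every larger $x$. The case $x=1$ is trivial.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:monopoly}}

Take $\Lambda$, the maps $\psi_i$ and the chains from Lemma~\ref{lem:dual}. Draw a profile $t$ of the original market, and let $X(t)\in\mathcal F$ be an optimal set of deals for it. Run the chains independently, starting from $Y_i(0)=t_i$.

Each role will be given a parameter $\delta_i\in(0,1)$. Let $\YS_i$ be the state of chain $i$ at an independent $\mathrm{Exp}(1)$ time conditioned to be at most $\ln(1/\delta_i)$. Let $\YL_i$ be its state at such a time conditioned to exceed $\ln(1/\delta_i)$. By Lemma~\ref{lem:dual}(b),
\begin{equation}\label{eq:mix}
(1-\delta_i)\,\E[\psi_i(\YS_i)\mid t]+\delta_i\,\E[\psi_i(\YL_i)\mid t]=t_i.
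\end{equation}

On the same probability space we will construct the candidates' types, a \emph{designated} candidate and a \emph{mode} (short or long) for each role, and a set $\mathcal K\subseteq E$ of \emph{kept} deals. They will satisfy the following conditions.
\begin{enumerate}
\item[(i)] The candidates' types are independent and have the correct distributions.
\item[(ii)] If $e\in\mathcal K$ and $i\in R(e)$, then the designated candidate of role $i$ has type $\YS_i$ or $\YL_i$, according to the mode of $i$.
\item[(iii)] The modes and $\mathcal K$ are jointly independent of $(t,\YS,\YL)$. For every $e$ and every $i\in R(e)$,
\[\Pr[e\in\mathcal K,\ i\text{ is long}]=\delta_i/\Lambda,\qquad\Pr[e\in\mathcal K,\ i\text{ is short}]=(1-\delta_i)/\Lambda.\]
\end{enumerate}
These conditions imply $\sbest\ge\opt$. Indeed, consider the outcome that selects the designated candidates and executes $X(t)\cap\mathcal K$, which is feasible by downward closure. By (ii), (iii) and \eqref{eq:mix}, its expected virtual GFT given $t$ is
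\[\frac1\Lambda\sum_{e\in X(t)}\sum_{i\in R(e)}t_i(e).\]
Taking expectations and using (i) and Lemma~\ref{lem:dual}(a) gives the claim.

\paragraph{Generating the candidates of a contested role:} Let $\delta_i=\delta=\frac1{2d}$, let $m=k-2\ge\ln d+3$, and let $\varphi=\delta/\Lambda$. Call the first $m$ candidates \emph{regular} and the last two \emph{spare}.

For a short time $\theta$, the variable $e^{-\theta}$ is uniform on $[\delta,1]$. So by Lemma~\ref{lem:dual}(c), the law of $\YS_i$ satisfies the hypothesis of Lemma~\ref{lem:cover}. A long time is distributed as $\ln(1/\delta)+\mathrm{Exp}(1)$, so the law $\nu_i$ of $\YL_i$ satisfies
\[\nu_i\le\Lambda\,\delta^{-(1-1/\Lambda)}f_i\le f_i/\varphi.\]
Hence $f_i=\varphi\nu_i+(1-\varphi)\nu_i'$ for some distribution $\nu_i'$.

\emph{Flag} each spare candidate independently with probability $\varphi$. The modes will be chosen using only the flags and independent coins. A role can be long only if it has a flagged candidate, and in that case one of its flagged candidates is designated, again using only flags and coins. Given these choices, generate the types as follows, independently across roles.
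\begin{itemize}
\item If role $i$ is short, draw its regular candidates from the coupling of Lemma~\ref{lem:cover}, conditionally on $\YS_i$. Designate one whose type is $\YS_i$.
\item If role $i$ is long, give its designated candidate the type $\YL_i$, and draw its regular candidates afresh from $f_i$.
\item Draw each remaining spare candidate afresh, from $\nu_i$ if she is flagged and from $\nu_i'$ otherwise.
\end{itemize}
Each role uses only one of $\YS_i$ and $\YL_i$. So conditionally on the flags and the coins, all types are independent. The regular candidates have law $f_i$, and each spare candidate has law $\nu_i$ or $\nu_i'$ according to her own flag. Averaging over the independent flags proves (i) for the contested roles. Condition (ii) holds for them by construction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\Lambda\le2$. In this case we do not split the clocks. Let $\theta_i\sim\mathrm{Exp}(1)$ be independent. For a set $A$ with $f_i(A)=x$, Lemma~\ref{lem:dual}(c) gives
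\[\Pr[Y_i(\theta_i)\in A]\le\int_0^1\min\{1,xu^{-1/2}\}\,du=1-(1-x)^2.\]
By \eqref{eq:hall}, we can generate the candidates, independently across roles, so that one of the first two has type $Y_i(\theta_i)$. Selecting these candidates and executing $X(t)$ yields expected virtual GFT $\opt$, by Lemma~\ref{lem:dual}(b). Hence $\sbest\ge\Lambda\cdot\opt\ge\opt$.

Now let $\Lambda>2$. Use the construction above for every role, and make a role long exactly when it has a flagged candidate. Consider a deal $e$ with $r\le d$ parties. Since $2d\varphi=1/\Lambda$, the probability that all its parties are short is
\[(1-\varphi)^{2r}\ge1-\frac1\Lambda\ge\frac1\Lambda.\]
For each $i\in R(e)$, the probability that $i$ is its only long party is at least
\[2\varphi(1-\varphi)^{2r-1}\ge2\varphi\Big(1-\frac1\Lambda\Big)\ge\frac\delta\Lambda.\]
These $r+1$ events are disjoint. Using independent coins, choose a sub-event of the first with probability exactly $(1-r\delta)/\Lambda$, and a sub-event of each of the others with probability exactly $\delta/\Lambda$. Keep $e$ when one of these sub-events occurs. Then $e$ is kept with probability $1/\Lambda$, and (iii) holds.
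\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monopoly}]
For roles $1,\dots,n$, use the construction above with $n$ in place of $d$. Thus $\delta=\frac1{2n}$ and $\varphi=\frac1{2n\Lambda}$. For role $0$, take $\delta_0=1/2$, and let $\beta=2^{-1/\Lambda}$. Integrating the bound of Lemma~\ref{lem:dual}(c) shows that the law of $\YL_0$ is at most $2\Lambda\beta f_0$, and the law of $\YS_0$ is at most $2\Lambda(1-\beta)f_0$. In particular, both coefficients are at least $1$.

The probability that some candidate is flagged is
\[1-(1-\varphi)^{2n}\ge1-e^{-1/\Lambda}\ge1-\beta.\]
Using an independent coin, choose a sub-event $B$ of this event with probability exactly $1-\beta$. On $B$, designate a uniformly random flagged candidate, make her role long, and make all other roles short, including role $0$. Off $B$, make role $0$ long and all other roles short. By symmetry, each role $i\ge1$ is long with probability $(1-\beta)/n$.

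Now toss a further coin, which succeeds with probability $\frac1{2\Lambda(1-\beta)}$ on $B$ and with probability $\frac1{2\Lambda\beta}$ off $B$. On success, give the candidate of role $0$ the type $\YS_0$ or $\YL_0$ according to her mode, and keep all deals. On failure, keep no deal, and draw her type afresh from the residual distribution that makes its overall law, given her mode, equal to $f_0$. This residual exists by the two density bounds. Conditionally on the flags and the earlier coins, her type has law $f_0$ and is independent of the other types. So (i) and (ii) hold.

Exactly one role is long. The deals are kept with role $0$ long with probability $\beta\cdot\frac1{2\Lambda\beta}=\delta_0/\Lambda$. They are kept with a given role $i\ge1$ long with probability $\frac{1-\beta}n\cdot\frac1{2\Lambda(1-\beta)}=\delta/\Lambda$. These probabilities sum to $1/\Lambda$, so (iii) holds.
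\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $L=\ln d$, $M=d/L^3$ and $c=\ln M=L-3\ln L$. The hypothesis says that $c\ge k+2\ge3$, which for $d\ge2$ forces $L>9$. Let $w\in[1,M]$ satisfy $\Pr[w\ge y]=1/y$, so that it has an atom of mass $1/M$ at $M$. Then $\E[w]=1+c\le L$ and $\E[w^2]\le2M$. Each party's value for the deal is distributed as $w-c$.

In the original market, the total value has mean $d$ and variance at most $2dM=2d^2/L^3$. So $\opt\ge d$, and by Chebyshev's inequality the total value is negative with probability at most $2/L^3<1/2$.

Fix a mechanism. Let $\mathcal D$ be the event that it makes the deal, and let $\pi=\Pr[\mathcal D]$. Consider a candidate who takes part in the deal with interim probability $x(w)$, pays $q(w)$, and has utility $u(w)=(w-c)x(w)-q(w)$. By IR and the envelope formula \citep{Myerson}, $u(w)\ge\int_1^wx(y)\,dy$, and so $\E[u]\ge\int_1^Mx(y)/y\,dy$. Also $\E[w\,x(w)]=\int_1^Mx(y)/y\,dy+x(M)$. Hence
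\[\E[q+cx]\le x(M)\le M\Pr[w=M\text{ and }\mathcal D].\]
Let $Y$ be $M/d$ times the number of candidates with $w=M$. Summing over the $kd$ candidates, and using that there is no expected deficit, we get
\begin{equation}\label{eq:budget}
c\pi\le\E[Y\one_{\mathcal D}].
\end{equation}
The variable $Y$ has mean $k$ and variance at most $kM/d=k/L^3$. Since $y\le1+y^2/4$ for all real $y$,
\[(k+2)\pi\le\E[Y\one_{\mathcal D}]\le(k+1)\pi+\tfrac14\E[(Y-k)^2].\]
Therefore $\pi\le k/(4L^3)$.

Let $W$ be the sum of $w$ over all $kd$ candidates. Since $k\le L$, the expected GFT is at most
\[\E[W\one_{\mathcal D}]\le\pi\,\E[W]+\sqrt{\operatorname{Var}W}\le\frac{k^2d}{4L^2}+\sqrt{2kdM}\le\frac d4+\frac{\sqrt2\,d}L<\frac d2\le\frac\opt2.\]

For the second statement, let a seller own $d$ identical items, and let her value the full set at $cd$ and every smaller set at $0$. Each buyer wants one item and has value $w$. The first best with $d$ buyers is the same $\opt$ as above. Let $\mathcal D$ be the event that some item is sold. The calculation above bounds each buyer's expected payment by $M\Pr[w=M\text{ and }\mathcal D]$, and the seller must receive at least $cd\pi$ in expectation. So \eqref{eq:budget} holds. The GFT is again at most $W\one_{\mathcal D}$, and the rest of the proof is unchanged.
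\end{proof}

\section{Missing Proofs from Section~\ref{sec:robust}}\label{app:robust}

\subsection{Proof of Proposition~\ref{prop:thin}}

\begin{proof}
Let $1<y<x<2$. A buyer has value $x$ with probability $\eta$, and $0$ otherwise. A seller has cost $y$ with probability $\eta$, and $3$ otherwise. Only the pair $(x,y)$ has positive gains, so $\opt=\eta^2(x-y)$.

Fix a buyer $b$ and a seller $s$. Let $a_{bs}(x,y)$ be the probability that they make the deal when they report $x$ and $y$, all other buyers report $0$, and all other sellers report $3$. At this profile, IR and the absence of a deficit imply that their two utilities sum to at most $(x-y)a_{bs}(x,y)$. By the envelope formula, their utilities are at least $\int_y^xa_{bs}(x',y)\,dx'$ and $\int_y^xa_{bs}(x,y')\,dy'$. So the bounded function $a=\sum_{b,s}a_{bs}$ satisfies $a(x,y)\ge2\inf a$ for all $1<y<x<2$. It follows that $\inf a=0$.

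The expected GFT is at most $(x-y)\big(\eta^2a(x,y)+(2k\eta)^3\big)$, where the last term covers the profiles with three or more rare types. Choose $x,y$ with $a(x,y)<\varepsilon/2$, and then take $\eta$ small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shapley}}

\begin{proof}
If $D=0$, then $\sigma=0$ and the GFT is $T$. Let $D>0$, and order the roles so that $z_1\ge\dots\ge z_d$. If no surcharge exists, or if $z_j<\sigma$, then $z_j$ fails the inequality that defines the surcharge, and so $z_j<D/j$. If no surcharge existed, we would get $\sum_jz_j<H_dD$. So the deal is made.

A role with $z_j\ge\sigma$ is filled by its highest bidder. A role with $z_j<\sigma$ is filled by its stand-in. Her value is at least $p_j$, and either her value or $w_j$ is the highest in the role. The loss in this role is therefore at most $z_j<D/j$. Summing over $j$ proves the lemma.
\end{proof}

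\subsection{Proof of Theorem~\ref{thm:fcs}}

\begin{proof}
\emph{Truthfulness.} As long as a candidate of role $i$ remains a finalist, her bid does not affect the set of finalists, the identity of the stand-in, $p_i$ or $D$. Suppose that a selected candidate raises her bid. If she is the stand-in, then $z_i$ and $\sigma$ do not change, and she is still selected. Otherwise she is the highest bidder and $z_i\ge\sigma$. Raising $z_i$ does not change $|\{j:z_j\ge\sigma'\}|$ for any $\sigma'\le\sigma$. So the surcharge is unchanged, and she is still selected. The selection rule is thus monotone, and with critical payments FCS is dominant-strategy truthful and ex-post IR.

\emph{No deficit.} A candidate must be a finalist to be selected, so the critical value of the selected candidate of role $i$ is at least $p_i$. We claim that it is at least $p_i+\sigma$ when $z_i\ge\sigma$. Suppose that she lowers her bid to $b$ and is still selected. If she is the stand-in, then $z_i$ and $\sigma$ are unchanged, so she must be the highest bidder and $b\ge w_i\ge p_i+\sigma$. Otherwise $z_i$ can only decrease, so the new surcharge $\sigma'$ is at least $\sigma$, and her selection requires $b-p_i\ge\sigma'$. This proves the claim. The payments therefore sum to at least $\sum_ip_i+D\ge0$. So FCS is robust, and its realized GFT, which we denote by $G$, is always nonnegative.

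\emph{A symmetric tie-breaking rule.} For the analysis, rank the candidates of each role by value, breaking ties uniformly at random. Let $A_i$ be the set of the top three. Let $\hat w_i$ be the highest value in $A_i$ after removing its member of largest index.

We have $p_i\le\hat w_i\le w_i$. To see the second inequality, note that each of $\hat w_i$ and $w_i$ is the highest or the second-highest value of the role. So it can fail only if the stand-in is the unique highest bidder. FCS breaks ties toward larger indices, so in that case she also has the largest index in $A_i$, and $\hat w_i=w_i$.

The ranking is a uniform permutation, independent of the sorted values. Let $\xi_i$ indicate that the top-ranked candidate does not have the largest index in $A_i$. Then the sorted values, $\xi_i$ and $A_i$ are mutually independent, and $A_i$ is a uniform three-element set. The number $\hat w_i$ is the highest value if $\xi_i=1$, and the second-highest otherwise. Define
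\[h=6H_d,\qquad P=\sum_ip_i,\qquad Z=\sum_i(\hat w_i-p_i),\qquad V=P+\frac Zh=\frac1h\sum_i\hat w_i+\Big(1-\frac1h\Big)P.\]

\emph{The gains when $V$ is large.} We claim that for every $t\ge0$,
\begin{equation}\label{eq:good}
V\ge t\quad\Longrightarrow\quad T\ge t\ \text{ and }\ G\ge t+\tfrac45(T-t).
\end{equation}
Let $D_t=(t-P)_+\ge D$. If $V\ge t$, then $\sum_iz_i\ge Z\ge hD_t\ge H_dD$, so Lemma~\ref{lem:shapley} applies. Moreover,
\[T-t\ge P+Z-t\ge(h-1)D_t\ge5H_dD.\]
Together with $G\ge T-H_dD$, this proves \eqref{eq:good}.

\emph{The probability that $V$ is large.} Let $s(t)=\Pr[S\ge t]$. Let $S^j$ be the total value of the candidates of index $j$, so that $S^1,\dots,S^k$ are independent copies of $S$. For $j\in\{1,2\}$, candidate $j$ is never the member of $A_i$ with the largest index. Hence
\[S^j\le P+\sum_i\one[j\in A_i]\,(\hat w_i-p_i).\]
Condition on all the sorted values and all the $\xi_i$. This fixes $P$, $Z$ and $V$, and the last sum is nonnegative with mean $3Z/k$. If $V<t$, then $t-P>Z/h\ge0$. By Markov's inequality, the conditional probability that $S^j\ge t$ is then at most $3h/k$. Let $\varepsilon=6h/k\le0.24\rho$. A union bound over $j\in\{1,2\}$ gives
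\[(1-\varepsilon)\Pr[V<t]\le\Pr[S^1<t\text{ and }S^2<t]=(1-s(t))^2.\]
If $s(t)\ge\rho$, then $1-s(t)\le1-\rho\le1-\varepsilon$, and we obtain both
\begin{equation}\label{eq:prob}
\Pr[V\ge t]\ge s(t)\qquad\text{and}\qquad\Pr[V\ge t]\ge\frac{2\rho-\rho^2-\varepsilon}{1-\varepsilon}\ge1.26\rho.
\end{equation}

\emph{Comparison with the first best.} Let $\tau=\max\{t:s(t)\ge\rho\}$. The maximum exists because $s$ is left-continuous and tends to zero, and $\tau\ge0$ by assumption. By \eqref{eq:good} and \eqref{eq:prob},
\begin{equation}\label{eq:bulk}
\E[\min\{G,\tau\}]=\int_0^\tau\Pr[G\ge t]\,dt\ge\int_0^\tau s(t)\,dt.
\end{equation}

For $t>\tau$ we have $s(t)<\rho$. Since $T\ge\max_jS^j$ and the function $1-(1-s)^k$ is concave,
\[\Pr[T\ge t]\ge1-(1-s(t))^k\ge\frac{1-(1-\rho)^k}\rho\,s(t)\ge\frac{0.999}\rho\,s(t).\]
The joint law of $(V,T)$ does not change if we redraw the $\xi_i$ independently of all the values. Both $V$ and $T$ are then nondecreasing functions of independent variables, namely the candidates' values and the $\xi_i$. By the inequality of \citet{Harris}, nondecreasing functions of independent variables are nonnegatively correlated. With \eqref{eq:good} and \eqref{eq:prob}, this gives
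\begin{align*}
\E[(G-\tau)_+]&\ge\tfrac45\,\E\big[\one[V\ge\tau]\,(T-\tau)_+\big]\ge\tfrac45\,\Pr[V\ge\tau]\;\E[(T-\tau)_+]\\
&\ge0.8\cdot1.26\cdot0.999\int_\tau^\infty s(t)\,dt\ge\int_\tau^\infty s(t)\,dt.
\end{align*}
Adding \eqref{eq:bulk}, we conclude that $\fcs(k)=\E[G]\ge\int_0^\infty s(t)\,dt=\opt$.
\end{proof}

\end{document}
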